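\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Why Generative Adversarial Networks Cannot Learn Densities Faster:\\
A Symmetrization View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liang's upper and lower bounds for learning a smooth
density with a Generative Adversarial Network (GAN). The new part is the lower
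bound. We write the target as an equal mixture of at least $2n$ components, each
carrying a hidden sign. A sample of size $n$ misses at least half of the
components, and reversing their signs changes the target without changing the
data. This replaces the packing argument, the testing inequality and the
divergence computation of earlier proofs, and it gives the parametric and
nonparametric terms together. As a complement, we show that a factor
$\sqrt{\log n}$ is unavoidable when the smoothness of the discriminator equals
half the dimension.

\medskip\noindent
\emph{Keywords:} generative adversarial networks, density estimation, minimax
lower bound, symmetrization, Sobolev spaces.
\end{abstract}

\section{Introduction}

A Generative Adversarial Network \citep{goodfellow,arjovsky} fits a distribution
to data by making the two hard to tell apart for a class $\F$ of test functions.
The corresponding loss is
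\[
 d_{\F}(\mu,\nu):=\sup_{f\in\F}\int f\,d(\mu-\nu).
\]
Let $\mu_G$ be a \emph{generator class} of probability measures and $\F_D$ a
\emph{discriminator class}. From i.i.d.\ observations $X_1,\dots,X_n\sim\nu$ one
forms a preliminary estimate $\tilde\nu_n$, possibly a signed measure, and returns
\begin{equation}\label{eq:gan}
 \tilde\mu_n\in\argmin_{\mu\in\mu_G} d_{\F_D}(\mu,\tilde\nu_n).
\end{equation}

How small can the error be in dimension $d$, if the density has smoothness
$\alpha$ and the test functions have smoothness $\beta$? \citet{liang17} proved
that a smoothed $\tilde\nu_n$ attains the rate
$n^{-(\alpha+\beta)/(2\alpha+2\beta+d)}$, and that no procedure beats
$n^{-(\alpha+\beta)/(2\alpha+d)}$. These are his Theorems 2.2 and 2.3 for Sobolev
classes, and his Theorem 3.1 for networks and H\"older densities. We prove all
three. The gap between the exponents was closed by \citet{singh} and
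\citet{liang21}, and \citet{uppal} and \citet{nwb} treated Besov classes and
Wasserstein losses.

Most of the work lies in the lower bounds. The proofs we know show that different
targets produce samples with similar laws. Liang extracts a Varshamov--Gilbert
code, estimates Kullback--Leibler divergences and applies Fano's inequality. The
shortest standard route, taken by \citet{nwb}, uses the lemma of \citet{assouad}.
It needs no code, but it still bounds testing errors by total variation, passes
to a divergence that tensorizes, and estimates that divergence
\citep[Chapter 2]{tsybakov}. The van Trees method \citep{gill,young} requires
the Fisher information instead. In the present proof, two targets produce the
\emph{same} sample, so there are no laws to compare.

\subsection{Contributions}

\noindent\textbf{A lower bound by reflection.}\quad
Cut the cube into cells and hide $k$ signs in each, at least $2n$ in total.
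Perturb the uniform density in each cell by a bump whose height is the average of
its signs. This height is of order $k^{-1/2}$, small enough for the density to be
smooth. Drawing one observation requires reading only one sign. At least half of
the signs therefore stay unread, and they shift a typical height by order
$k^{-1/2}$ in an unknown direction. The proof uses this count, the triangle
inequality and a fourth moment. Taking a single cell gives the term $n^{-1/2}$,
and the same lemma handles the Gaussian sequence model.

The idea of unread signs comes from the no-free-lunch theorem
\citep[Theorem 5.1]{ssbd}, where each point carries one label. Blocks of fair
signs appear in regret lower bounds \citep{bpss}. The bumps are classical,
summing the error over cells is Assouad's idea, and the fourth moment is used as
in the usual proof of Khintchine's inequality. What we add is the mixture
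representation \eqref{eq:mix} and Lemma~\ref{lem:reflect}, which make the
no-free-lunch argument sharp for smooth densities.

\medskip
\noindent\textbf{The upper bound on the cube.}\quad
Our upper bound is the bias--variance computation of \citet{singh} and
\citet{liang21}, and we claim no novelty for it. We arrange it to cover
non-periodic functions, which need not lie in a trigonometric ellipsoid. Changing
the loss only at the last step removes the estimate of $\|\tilde\nu_n\|_1$ needed
in \citet{liang17}.

\medskip
\noindent\textbf{The critical case.}\quad
At $2\beta=d$ the upper bound contains a factor $\sqrt{\log n}$.
Proposition~\ref{prop:log} shows that it must. That proposition uses a multiplier
theorem and plays no role in the proofs of the three theorems.

\subsection{Preliminaries}

Let $\Omega=[0,1]^d$ and $\N=\{0,1,\dots\}$. We identify a measure with its
density. Constants $c,C>0$ may depend on $\alpha,\beta,d$, the radius $L$ and the
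basis, but not on $n$, $\epsilon$ or $\nu$. As in \citet{liang17}, a measurable
minimizer in \eqref{eq:gan} is assumed to exist. For an approximate minimizer,
add the optimization error to the bounds.

\begin{defn}[Integer smoothness]\label{def:int}
For $s\in\N$, the balls $W^{s,\infty}(L)$ and $W^{s,2}(L)$ of functions on
$\Omega$ are defined by $\max_{|\gamma|\le s}\|D^\gamma f\|_\infty\le L$ and
$\sum_{|\gamma|\le s}\|D^\gamma f\|_2^2\le L^2$, respectively.
\end{defn}

\begin{defn}[Real smoothness]\label{def:real}
For $s\ge0$, let $H^s(L)=\{f\in L^2(\pi):\|f\|_{(s)}\le L\}$ in either of two
settings.
\begin{itemize}
\item \emph{Ellipsoid.} Here $\pi$ is any base measure,
$(\psi_\xi)_{\xi\in\N^d}$ is a uniformly bounded orthonormal basis of $L^2(\pi)$,
and $\|f\|_{(s)}^2=\sum_\xi(1+|\xi|^2)^s\langle f,\psi_\xi\rangle^2$.
\item \emph{Cube.} Here $\pi$ is Lebesgue measure on $\Omega$, and
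$\|f\|_{(s)}^2$ is the infimum of $\int(1+|\omega|^2)^s|\hat F(\omega)|^2d\omega$
over all extensions $F$ of $f$ to $\R^d$.
\end{itemize}
\end{defn}

On the cube, $W^{s,\infty}(L)$ and $W^{s,2}(L)$ are contained in $H^s(CL)$ by the
Sobolev extension theorem \citep[Chapter VI]{stein}. We write
\[
 r_n:=\begin{cases}
 n^{-\frac{\alpha+\beta}{2\alpha+d}}, & 2\beta<d,\\
 \sqrt{\log(2n)/n}, & 2\beta=d,\\
 n^{-1/2}, & 2\beta>d.
 \end{cases}
\]

\section{A symmetrization view of the GAN framework}

\subsection{An oracle inequality}

Suppose $\F_D\subset H^\beta(L)$, and put
$\Delta=d_{H^\beta(L)}(\tilde\nu_n,\nu)$. For each $\mu\in\mu_G$, the triangle
inequality and \eqref{eq:gan} give Liang's oracle inequality in the form
\begin{equation}\label{eq:oracle}
 d_{\F_D}(\tilde\mu_n,\nu)
 \le d_{\F_D}(\tilde\mu_n,\tilde\nu_n)+\Delta
 \le d_{\F_D}(\mu,\tilde\nu_n)+\Delta
 \le d_{\F_D}(\mu,\nu)+2\Delta .
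\end{equation}

\subsection{Upper bound for Sobolev spaces}

\begin{thm}[Smoothed empirical measure]\label{thm:upper}
Let $\alpha,\beta\ge0$. In both settings of Definition~\ref{def:real}, there is a
truncated series estimate $\tilde\nu_n$ such that, for every probability density
$\nu\in H^\alpha(L)$,
\[
 \E\,d_{H^\beta(L)}(\tilde\nu_n,\nu)\le Cr_n .
\]
\end{thm}

\begin{remark}
Since $r_n\le Cn^{-(\alpha+\beta)/(2\alpha+2\beta+d)}$, this contains Theorem 2.2
and Corollary 2.2 of \citet{liang17}.
\end{remark}

\subsection{Unread signs and the minimax lower bound}

In the next lemma, $T$ estimates a parameter $A+B$ without access to $B$.
Conditioning on $|A+B|\le3$ will keep the target inside the smoothness class.

\begin{lem}[Reflection]\label{lem:reflect}
Let $A,B,T$ be real random variables, with $B$ symmetric and independent of
$(A,T)$. If $\E A^2+\E B^2\le1$ and $\E B^4\le3(\E B^2)^2$, then
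\[
 \E\bigl[\,|T-(A+B)|\ \big|\ |A+B|\le3\,\bigr]\ge\tfrac19\,\E B^2 .
\]
\end{lem}

Its first application is Theorem 2.3 of \citet{liang17}. In the ellipsoid
setting, one estimates a function $g$ from
\begin{equation}\label{eq:seq}
 Y_\xi=\langle g,\psi_\xi\rangle+n^{-1/2}Z_\xi,\qquad
 Z_\xi\ \text{i.i.d.}\ N(0,1),\quad \xi\in\N^d .
\end{equation}

\begin{thm}[Gaussian sequence model]\label{thm:gauss}
Let $\alpha,\beta\ge0$ and $L>0$. For $n\ge9d^\alpha/L^2$, in the model
\eqref{eq:seq},
\[
 \inf_{\hat g}\sup_{g\in H^\alpha(L)}\E\,d_{H^\beta(L)}(\hat g,g)\ge cr_n .
\]
In particular, the risk is at least a constant times
$n^{-(\alpha+\beta)/(2\alpha+d)}$.
\end{thm}

\section{How fast networks learn densities}

\subsection{Upper and lower bounds for networks}

\begin{thm}\label{thm:main}
Let $\alpha,\beta\in\N$, $L>1$ and $M,\epsilon>0$. Write
$\F=W^{\beta,\infty}(1)$, and let $\F_R$ be the set of probability densities in
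$W^{\alpha,\infty}(L)$. Suppose that:
\begin{enumerate}
\item[A.1] each $f\in\F$ is within uniform distance $\epsilon$ of some
$f'\in\F_D$;
\item[A.2] each $\nu\in\F_R$ satisfies $\|\mu-\nu\|_\infty\le\epsilon$ for some
$\mu\in\mu_G$;
\item[A.3] $\F_D\subset W^{\beta,2}(L)\cap W^{0,\infty}(M)$.
\end{enumerate}
Then the GAN estimator \eqref{eq:gan}, with $\tilde\nu_n$ from
Theorem~\ref{thm:upper}, satisfies
\begin{equation}\label{eq:up}
 \sup_{\nu\in\F_R}\E\,d_\F(\tilde\mu_n,\nu)\le(M+2)\epsilon+Cr_n .
\end{equation}
Moreover, for every $n\ge1$, with the infimum over all estimators based on $n$
observations,
\begin{equation}\label{eq:low}
 \inf_{\nu_n}\sup_{\nu\in\F_R}\E\,d_\F(\nu_n,\nu)
 \ge c\bigl(n^{-\frac{\alpha+\beta}{2\alpha+d}}+n^{-\frac12}\bigr).
\end{equation}
\end{thm}

\begin{remark}
Theorem 3.1 of \citet{liang17} consists of \eqref{eq:low} and an upper bound with
statistical term
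\[
 \min\bigl\{n^{-\frac{\alpha+\beta}{2(\alpha+\beta)+d}},\
 n^{-\frac\beta d}+n^{-\frac12}\bigr\}.
\]
If $2\beta\ne d$, then $r_n$ is at most this minimum, because
$\frac{\alpha+\beta}{2\alpha+d}\ge\frac\beta d$ when $2\beta<d$. If $2\beta=d$,
the two differ by a factor of order $\sqrt{\log n}$. The notation $\precsim$ in
Liang's proof ignores such factors, and we show below that this one cannot be
removed.

The condition $L>1$ is necessary for \eqref{eq:low}, since the only density in
$W^{\alpha,\infty}(1)$ is the uniform one. Liang's displayed upper bound is
printed with radius $1$ for the target, while his introduction has radius $L$.
The radius-$1$ statement follows from our proof with no statistical term, on
taking $\tilde\nu_n$ uniform.
\end{remark}

\subsection{Error rate at critical smoothness}

\begin{prop}\label{prop:log}
If $2\beta=d$, the minimax risk in \eqref{eq:low} is at least
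$c\sqrt{\log(2n)/n}$.
\end{prop}

\begin{remark}
For large $L$, the classes $\F_D=\F$ and $\mu_G=\F_R$ satisfy A.1--A.3 with $M=1$
and any $\epsilon$. Thus the logarithm in \eqref{eq:up} is necessary. For $d=2$,
the proposition is a minimax version of the matching lower bound of \citet{akt}.
Its analytic step is related to the proofs of \citet{ast} and \citet{bl}, with a
weak-type inequality in place of their Lipschitz approximation. The bounds of
\citet{nwb} leave a logarithmic gap in this case. For the related testing problem
in dimension four, \citet{lkp} show that a logarithm is needed.
\end{remark}

\section{Technical Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use an orthonormal basis divided into finite blocks $\Psi_0,\Psi_1,\dots$ such
that, for $s\in\{\alpha,\beta\}$,
\begin{equation}\label{eq:blocks}
 \sum_{\psi\in\Psi_\ell}\psi(x)^2\le C2^{\ell d},\qquad
 \sum_{\ell\ge0}4^{\ell s}\sum_{\psi\in\Psi_\ell}\langle f,\psi\rangle^2
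 \le C\|f\|_{(s)}^2 .
\end{equation}
For an ellipsoid, take $\Psi_\ell=\{\psi_\xi:4^\ell\le1+|\xi|^2<4^{\ell+1}\}$.
For the cube, see Lemma~\ref{lem:cube}.

Choose $N$ with $2^N\le n^{1/(2\alpha+d)}<2^{N+1}$. Give $\tilde\nu_n$ the
coefficients $\frac1n\sum_i\psi(X_i)$ in the blocks $\ell\le N$, and zero
coefficients elsewhere. The retained coefficients are unbiased, with variance at
most $\frac1n\int\psi^2d\nu$. By Cauchy--Schwarz and \eqref{eq:blocks},
\[
 \E\,d_{H^\beta(L)}(\tilde\nu_n,\nu)^2
 \le C\sum_{\ell}4^{-\ell\beta}\sum_{\psi\in\Psi_\ell}
      \E\langle\tilde\nu_n-\nu,\psi\rangle^2
 \le\frac Cn\sum_{\ell\le N}2^{\ell(d-2\beta)}+C4^{-N(\alpha+\beta)}
 \le Cr_n^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
The event $G=\{|A|+|B|\le3\}$ is contained in $\{|A+B|\le3\}$ and is unchanged by
$B\mapsto-B$. So the conditional expectation is at least
\[
 \E\,\one_G|T-A-B|
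 =\E\,\one_G\frac{|T-A-B|+|T-A+B|}2\ge\E\,\one_G|B| .
\]
On $G$ we have $|B|\ge B^2/3$, and off $G$ we have $A^2+B^2>9/2$. The moment
assumptions give $\E B^2(A^2+B^2)\le3\E B^2$. Hence
\[
 \E\,\one_G|B|\ge\E\Bigl[\frac{B^2}3\Bigl(1-\frac29(A^2+B^2)\Bigr)\Bigr]
 \ge\frac{\E B^2}9 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $m\ge1$ be the largest integer with $9m^d(dm^2)^\alpha\le L^2n$, and let
$\Xi=\{0,\dots,m-1\}^d$. Put $g=n^{-1/2}\sum_{\xi\in\Xi}S_\xi\psi_\xi$, where the
$S_\xi$ are independent standard normals conditioned on $|S_\xi|\le3$. Since
$1+|\xi|^2\le dm^2$ on $\Xi$, we have $g\in H^\alpha(L)$.

Fix $\xi\in\Xi$. Before $S_\xi$ is conditioned, $A=(S_\xi+Z_\xi)/2$ and
$B=(S_\xi-Z_\xi)/2$ are independent $N(0,\frac12)$ variables with sum $S_\xi$,
and the data depend on them only through $A$. For
$T_\xi=\sqrt n\langle\hat g,\psi_\xi\rangle$, Lemma~\ref{lem:reflect} therefore
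gives $\E|T_\xi-S_\xi|\ge1/18$.

Put $b_\xi=(1+|\xi|^2)^{-\beta}$ and $b=\sum_{\xi\in\Xi}b_\xi$. All the functions
$Lb^{-1/2}\sum_{\xi\in\Xi}\pm b_\xi\psi_\xi$ lie in $H^\beta(L)$, so
\[
 \E\,d_{H^\beta(L)}(\hat g,g)
 \ge\frac L{\sqrt{nb}}\sum_{\xi\in\Xi}b_\xi\,\E|T_\xi-S_\xi|
 \ge\frac L{18}\sqrt{\frac bn}.
\]
In the three cases defining $r_n$, the sum $b$ has order $m^{d-2\beta}$,
$\log(2m)$ and $1$. Thus $\sqrt{b/n}\ge cr_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Both $\tilde\mu_n$ and $\nu$ are probability measures, so A.1
gives $d_\F(\tilde\mu_n,\nu)\le2\epsilon+d_{\F_D}(\tilde\mu_n,\nu)$. By A.2 and
A.3, some $\mu\in\mu_G$ has $d_{\F_D}(\mu,\nu)\le M\epsilon$. Now
\eqref{eq:oracle} and Theorem~\ref{thm:upper}, used on the cube with radius $CL$,
give \eqref{eq:up}.

\medskip
\emph{Lower bound.} Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with
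$\int\varphi=0$, scaled so that
$\|D^\gamma\varphi\|_\infty\le\min\{1,(L-1)/3\}$ for all
$|\gamma|\le\max\{\alpha,\beta\}$. Take any integer $1\le m\le n^{1/(2\alpha+d)}$,
and put $J=m^d$ and $k=\lceil2n/J\rceil$. Then
\[
 2n\le kJ\le3n,\qquad \sqrt k\ge m^\alpha .
\]
Cut $\Omega$ into $J$ cubes $Q_j=x_j+[0,1/m]^d$, and let
$\varphi_j(x)=\varphi(m(x-x_j))$. For signs $w_{ji}\in\{\pm1\}$, where
$1\le j\le J$ and $1\le i\le k$, set $S_j=k^{-1/2}\sum_iw_{ji}$ and
\begin{equation}\label{eq:mix}
 g=1+\frac1{\sqrt k}\sum_jS_j\varphi_j=\frac1{kJ}\sum_{j,i}p_{ji},
 \qquad p_{ji}=J(\one_{Q_j}+w_{ji}\varphi_j).
\end{equation}
Each $p_{ji}$ is a probability density. Take independent fair signs and condition
them, cell by cell, on $|S_j|\le3$. The bumps have disjoint supports and
$\sqrt k\ge m^\alpha$, so $g\in\F_R$.

Generate the sample by choosing $n$ independent uniform labels $(j,i)$ and
drawing one point from $p_{ji}$ for each. Let $u_j$ be the number of labels in
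cell $j$ that are never chosen. Then $\sum_ju_j\ge kJ-n\ge kJ/2$.

We have $\int\varphi_jg=aS_j$ with $a=\|\varphi\|_2^2/(J\sqrt k)$. Given an
estimator $\nu_n$, define $T_j$ by $\int\varphi_j\,d\nu_n=aT_j$. Fix $j$, the
labels and the signs in the other cells. Write $S_j=A+B$, where $B$ is the
contribution of the $u_j$ unread signs. Before cell $j$ is conditioned, $B$ is
symmetric and independent of $(A,T_j)$, and
\[
 \E A^2+\E B^2=1,\qquad \E B^2=\frac{u_j}k,\qquad
 \E B^4=\frac{3u_j^2-2u_j}{k^2}.
\]
Applying Lemma~\ref{lem:reflect} and averaging over what was fixed gives
$\E|T_j-S_j|\ge\E u_j/(9k)$. These bounds sum to at least $J/18$. All the
functions $m^{-\beta}\sum_j\pm\varphi_j$ lie in $\F$, so
\[
 \sup_{\nu\in\F_R}\E\,d_\F(\nu_n,\nu)
 \ge am^{-\beta}\sum_j\E|T_j-S_j|
 \ge\frac{\|\varphi\|_2^2}{18\,m^\beta\sqrt k}
 \ge\frac{\|\varphi\|_2^2}{18\sqrt3}\cdot\frac{m^{d/2-\beta}}{\sqrt n}.
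\]
The choices $m=\lfloor n^{1/(2\alpha+d)}\rfloor$ and $m=1$ give the two terms of
\eqref{eq:low}.
\end{proof}

The following standard fact handles non-periodic functions. The basis is of the
kind introduced by \citet{alpert}.

\begin{lem}\label{lem:cube}
In the cube setting, there is an orthonormal basis satisfying \eqref{eq:blocks}.
\end{lem}

\begin{proof}
Fix an integer $q>\max\{\alpha,\beta\}$. Let $V_\ell$ consist of the functions
that are polynomials of degree less than $q$ on each dyadic cube of side
$2^{-\ell}$. These spaces increase, and their union is dense in $L^2(\Omega)$.
Let $\Psi_\ell$ be an orthonormal basis of $V_\ell\ominus V_{\ell-1}$, with
$V_{-1}=\{0\}$. The sum $\sum\psi(x)^2$ is the same for all orthonormal bases of
$V_\ell$. For the basis made of rescaled copies of $\Psi_0$ it is at most
$C2^{\ell d}$, which proves the first inequality.

For smooth $F$, Poincar\'e's inequality applied $q$ times on each dyadic cube
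gives $\operatorname{dist}(F,V_\ell)\le C2^{-\ell q}\|\nabla^qF\|_2$. Now let $F$
extend $f$. Apply this bound to the part of $F$ with frequencies
$|\omega|\le2^\ell$, and approximate the remainder by zero. This yields
\[
 \sum_{\psi\in\Psi_{\ell+1}}\langle f,\psi\rangle^2
 \le\operatorname{dist}(f,V_\ell)^2
 \le C\int\min\{1,2^{-\ell}|\omega|\}^{2q}\,|\hat F(\omega)|^2d\omega .
\]
For $0<s<q$, summing two geometric series gives
$\sum_\ell4^{\ell s}\min\{1,2^{-\ell}|\omega|\}^{2q}\le C|\omega|^{2s}$. The block
$\Psi_0$ and the case $s=0$ are covered by Bessel's inequality.
\end{proof}

The three theorems are now proved. For the complement at $2\beta=d$ we quote the
multiplier theorem of \citet{hormander}, transferred to the torus
$\mathbb T^d=\R^d/\mathbb Z^d$ by \citet[Theorem 1]{abb}. Suppose that
$\rho\in C^\infty(\R^d)$ satisfies
$|D^\gamma\rho(\omega)|\le C_\gamma(1+|\omega|)^{-|\gamma|}$ for all $\gamma$.
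Let $T_\rho$ multiply the $\xi$th Fourier coefficient by $\rho(\xi)$. Then, for
all trigonometric polynomials $h$ and all $t>0$,
\begin{equation}\label{eq:weak}
 t\,\vol\{|T_\rho h|>t\}\le C_\rho\|h\|_1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
By \eqref{eq:low}, we may assume that $n$ is large. Let $K_m$ be the Fej\'er
kernel, the probability density on $\mathbb T^d$ with
$\hat K_m(\xi)=\prod_i(1-|\xi_i|/m)_+$. Take
$m=\lfloor n^{1/(4\alpha+4d)}\rfloor$ and i.i.d.\ uniform points
$U_1,\dots,U_{2n}$, and put
\[
 g=\frac1{2n}\sum_{i=1}^{2n}K_m(\cdot-U_i).
\]
The function $g-1$ has at most $(2m)^d$ nonzero Fourier coefficients, each of
expected modulus at most $n^{-1/2}$. Hence
$\E\max_{|\gamma|\le\alpha}\|D^\gamma(g-1)\|_\infty\le Cm^{\alpha+d}n^{-1/2}\to0$,
and $g\in\F_R$ with probability tending to one.

Sample from this mixture by choosing labels, as before. Redraw $U_i$ for the
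first $n$ indices that were not chosen, and call the resulting density $g'$. The
pairs $(g,\text{data})$ and $(g',\text{data})$ have the same law. With
$\delta=d_\F(g,g')$, the triangle inequality gives
\begin{equation}\label{eq:pair}
 2\sup_{\nu\in\F_R}\E\,d_\F(\nu_n,\nu)
 \ge\E\bigl[\delta\,\one\{g,g'\in\F_R\}\bigr].
\end{equation}

Let $\Lambda$ be the multiplier with symbol $(1+|\xi|^2)^{-\beta/2}$, and put
$v=\Lambda(g-g')$. Embed $C^\beta(\mathbb T^d)$ in a product of copies of
$C(\mathbb T^d)$ by $f\mapsto(D^\gamma f)_{|\gamma|\le\beta}$. The Hahn--Banach
and Riesz theorems give signed measures $\lambda_\gamma$, whose total variations
sum to at most $\delta$, with
$g-g'=\sum_{|\gamma|\le\beta}D^\gamma\lambda_\gamma$. Consequently
$K_l*v=\sum_\gamma\Lambda D^\gamma(K_l*\lambda_\gamma)$ for every $l$. Each
$\Lambda D^\gamma$ satisfies \eqref{eq:weak}, and $K_l*v\to v$ uniformly. A union
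bound and Fatou's lemma give
\begin{equation}\label{eq:level}
 t\,\vol\{|v|>t\}\le C\delta\qquad(t>0).
\end{equation}

Given the labels, $v(x)$ is a sum of $n$ i.i.d.\ centered variables whose law
depends on neither $x$ nor the labels. Since $\hat K_m(\xi)\ge2^{-d}$ for
$\|\xi\|_\infty\le m/2$, its variance satisfies
\[
 \sigma^2=\frac1{2n}\sum_{\xi\ne0}\frac{\hat K_m(\xi)^2}{(1+|\xi|^2)^{d/2}}
 \ge\frac{c\log n}n .
\]
Each summand of $v(x)$ is bounded by $(2m)^d/n=o(\sigma)$. By Lindeberg's central
limit theorem, $\mathbb P(|v(x)|>\sigma)\ge0.3$ for large $n$. Thus
$\E\vol\{|v|>\sigma\}\ge0.3$, and this volume exceeds $0.1$ with probability at
least $0.2$. On that event, \eqref{eq:level} gives $\delta\ge c\sigma$. Since
$\mathbb P(g,g'\in\F_R)\to1$, the right side of \eqref{eq:pair} is at least
$c\sigma/10$ for large $n$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ajtai et~al.(1984)]{akt}
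M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings.
\emph{Combinatorica} 4:259--264, 1984.

\bibitem[Alpert(1993)]{alpert}
B.~Alpert. A class of bases in $L^2$ for the sparse representation of integral
operators. \emph{SIAM J. Math. Anal.} 24:246--262, 1993.

\bibitem[Ambrosio et~al.(2019)]{ast}
L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching
problem. \emph{Probab. Theory Related Fields} 173:433--477, 2019.

\bibitem[Arjovsky et~al.(2017)]{arjovsky}
M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein generative adversarial
networks. \emph{ICML}, 2017.

\bibitem[Asmar et~al.(1994)]{abb}
N.~Asmar, E.~Berkson and J.~Bourgain. Restrictions from $\R^n$ to $\mathbb Z^n$
of weak type $(1,1)$ multipliers. \emph{Studia Math.} 108:291--299, 1994.

\bibitem[Assouad(1983)]{assouad}
P.~Assouad. Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I} 296:1021--1024, 1983.

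\bibitem[Ben-David et~al.(2009)]{bpss}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning.
\emph{COLT}, 2009.

\bibitem[Bobkov and Ledoux(2019)]{bl}
S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal
matching theorem. arXiv:1909.06193, 2019.

\bibitem[Gill and Levit(1995)]{gill}
R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian
Cram\'er--Rao bound. \emph{Bernoulli} 1:59--79, 1995.

\bibitem[Goodfellow et~al.(2014)]{goodfellow}
I.~Goodfellow et al. Generative adversarial nets. \emph{NIPS}, 2014.

\bibitem[H\"ormander(1960)]{hormander}
L.~H\"ormander. Estimates for translation invariant operators in $L^p$ spaces.
\emph{Acta Math.} 104:93--140, 1960.

\bibitem[Lee et~al.(2026)]{lkp}
B.~Lee, I.~Kim and C.~Park. Minimax Wasserstein testing under differential
privacy. arXiv:2610.14432, 2026.

\bibitem[Liang(2017)]{liang17}
T.~Liang. How well can generative adversarial networks learn densities: a
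nonparametric view. arXiv:1712.08244, 2017.

\bibitem[Liang(2021)]{liang21}
T.~Liang. How well generative adversarial networks learn distributions.
\emph{J. Mach. Learn. Res.} 22, 2021. arXiv:1811.03179.

\bibitem[Niles-Weed and Berthet(2022)]{nwb}
J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in
Wasserstein distance. \emph{Ann. Statist.} 50:1519--1540, 2022.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}.
Cambridge University Press, 2014.

\bibitem[Singh et~al.(2018)]{singh}
S.~Singh, A.~Uppal, B.~Li, C.-L.~Li, M.~Zaheer and B.~P\'oczos. Nonparametric
density estimation under adversarial losses. arXiv:1805.08836, 2018.

\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of
Functions}. Princeton University Press, 1970.

\bibitem[Tsybakov(2009)]{tsybakov}
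A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Uppal et~al.(2019)]{uppal}
A.~Uppal, S.~Singh and B.~P\'oczos. Nonparametric density estimation and
convergence rates for GANs under Besov IPM losses. arXiv:1902.03511, 2019.

\bibitem[Young(2026)]{young}
E.~H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

\end{thebibliography}
\end{document}
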